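# A Short Convergence Proof for FedWMSAM via Moving Averages and a Single Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

FedWMSAM is a federated learning method that combines momentum, control variates and a sharpness-aware perturbation of radius $\rho$. Its convergence theorem (Li et al., NeurIPS 2025) asserts the non-convex rate $\sqrt{L\Delta\sigma_\rho^2/(SKR)}+\frac{L\Delta}{R}(1+N^{2/3}/S)$, where $\sigma_\rho^2=\sigma^2+(L\rho)^2$. We give a short, self-contained analysis that measures every error in one time-averaged norm and treats momentum as a linear operator.

The analysis also shows that the published statement needs a correction. **For fixed $\rho>0$ it is false**, and we give a one-dimensional counterexample. We prove the rate with an additional term $(L\rho)^2$, which is necessary. The published bound follows unchanged when $(L\rho)^2$ is at most of the order of that bound. It also follows unchanged under the unbiasedness hypothesis that the original proof uses implicitly. For $\rho=0$ we obtain a short proof of the SCAFFOLD-M theorem, with a weaker restriction on the local step size.

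## 1 Introduction

In federated learning (FL), $N$ clients train one model without pooling their data [3]. In each of $R$ rounds, $S$ clients take $K$ local steps. When the clients' data differ, the local models drift apart. Control variates [4] and momentum [2, 5] counteract this drift, and sharpness-aware minimization (SAM) [6] is often added to favor flat solutions.

FedWMSAM [1] uses all three devices. Theorem 1 of [1] assumes only smoothness and bounded gradient noise, and asserts that

$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(x^r)\|^2\;\lesssim\;\mathcal B:=\sqrt{\frac{L\Delta\sigma_\rho^2}{SKR}}+\frac{L\Delta}{R}\Big(1+\frac{N^{2/3}}{S}\Big).
\tag{1}
$$

Here $\lesssim$ hides absolute constants. The proof follows the analysis of SCAFFOLD-M by Cheng et al. [2], which is the simplest earlier route to this rate that we know. It derives coupled mean-square estimates for the momentum error, the client drift and the control variates, and reconciles them through a system of step-size conditions.

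Most of that work can be avoided. We average over time first and keep the norms unsquared. The momentum and drift estimates then become triangle inequalities, and the proof ends with a single scalar inequality.

The paper makes three contributions.

- **Proof.** We give a complete proof with explicit constants. It uses no Lyapunov function, no induction over local steps and no lemma from earlier work.
- **Rate.** We prove the bound $\mathcal B+\beta^2$, where $\beta$ bounds the bias of the perturbed gradients (Theorem 1). FedWMSAM has $\beta\le L\rho$. The argument of [1] proceeds as if $\beta=0$.
- **Sharpness.** FedWMSAM can remain forever at a point where $\|\nabla f\|=L\rho/4$ (Theorem 2). So (1) cannot be proved as published, and the added term has the right order.

## 2 Related Work

### 2.1 Heterogeneous Federated Learning

SCAFFOLD [4] adapts the gradient table of SAGA [7] to clients. The factor $N^{2/3}$ goes back to the non-convex analysis of SAGA [8], and our Lemma 5 is the usual table estimate from this line of work. Closing a loop of inequalities between norms of sequences is the small-gain method, which Nedić, Olshevsky and Shi [9] used for decentralized optimization.

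### 2.2 Momentum-Based Federated Learning

FedCM [5] mixes server momentum into the local steps. SCAFFOLD-M [2] adds control variates and attains (1) for $\rho=0$. It is the closest earlier work, and the rate, the initialization and the three sources of error all come from it. Splitting a momentum error into a lag and averaged noise is familiar from Cutkosky and Mehta [10]. The form of the descent inequality that retains the squared step appears in [11].

### 2.3 SAM-Based Federated Learning

Qu et al. [12] apply SAM in the local steps of FL. For centralized SAM with a fixed radius, Si and Yun [13] show that an additive term of order $L^2\rho^2$ is unavoidable; see also [14]. Accordingly, the federated rate in [15] uses a radius that shrinks with the horizon. The examples in [13, 14] perturb along the gradient. FedWMSAM uses a different direction, so it needs its own example.

## 3 Preliminaries

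### 3.1 Federated Learning

The objective is $f=\frac1N\sum_{i=1}^Nf_i$, where $f_i(x)=\mathbb E_{\xi_i}F(x;\xi_i)$. The starting point $x^0$ is deterministic, and $\Delta=f(x^0)-\inf f\in(0,\infty)$. Each $f_i$ is $L$-smooth, and the stochastic gradients have variance at most $\sigma^2$ (Assumptions 1 and 2 below). Heterogeneity is unrestricted.

### 3.2 Momentum Method

We study the iteration analyzed in Appendix A of [1]. As in the theorem there, the weight $\alpha\in(0,1)$ is the same in every round.

Set $g^0=0$. Let $c_i^0$ be the mean of $B=\lceil NK/(SR)\rceil$ independent stochastic gradients of $f_i$ at $x^0$, and write $c^r=\frac1N\sum_ic_i^r$. Round $r$ draws a uniform subset $\mathcal S_r$ of $S$ clients. Each $i\in\mathcal S_r$ starts at $x_i^{r,0}=x^r$ and, for $0\le k<K$, computes

$$
h_i^{r,k}=\nabla F(x_i^{r,k}+\delta_i^{r,k};\xi_i^{r,k}),\qquad
x_i^{r,k+1}=x_i^{r,k}-\eta\big[(1-\alpha)g^r+\alpha(h_i^{r,k}-c_i^r+c^r)\big],
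\tag{2}
$$

using a fresh sample $\xi_i^{r,k}$. It then stores $c_i^{r+1}=\frac1K\sum_kh_i^{r,k}$. The other clients keep $c_i^{r+1}=c_i^r$. The server sets

$$
g^{r+1}=\frac1{\eta KS}\sum_{i\in\mathcal S_r}(x^r-x_i^{r,K}),\qquad x^{r+1}=x^r-\gamma g^{r+1}.
\tag{3}
$$

### 3.3 SAM Method

With the personalized momentum $m_i^r=g^r+\frac{\alpha}{1-\alpha}(c^r-c_i^r)$, the perturbation is

$$
\delta_i^{r,k}=\rho\,\frac{z}{\|z\|},\qquad z=x^r+k\,m_i^r-x_i^{r,k}.
\tag{4}
$$

We use the customary convention that $\delta_i^{r,k}=0$ when $z=0$. The upper bound needs only that $\|\delta_i^{r,k}\|\le\rho$ and that $\delta_i^{r,k}$ is determined before $\xi_i^{r,k}$ is drawn.

### 3.4 Motivation

Let $\mathcal F_i^{r,k}$ be the history before $h_i^{r,k}$ is computed. We work with the condition

$$
\big\|\mathbb E[h_i^{r,k}\mid\mathcal F_i^{r,k}]-\nabla f_i(x_i^{r,k})\big\|\le\beta,
\qquad
\operatorname{Var}[h_i^{r,k}\mid\mathcal F_i^{r,k}]\le\sigma_\rho^2,
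\tag{5}
$$

where $\operatorname{Var}$ is the mean squared distance from the mean. In FedWMSAM the conditional mean is $\nabla f_i(x_i^{r,k}+\delta_i^{r,k})$, and the variance is at most $\sigma^2\le\sigma_\rho^2$. Hence (5) holds with $\beta=L\rho$.

Lemma 4 of [1] correctly bounds the mean squared distance from $h_i^{r,k}$ to $\nabla f_i(x_i^{r,k})$ by $\sigma_\rho^2$. Lemmas 5 and 6 there then treat the whole discrepancy as centered noise. In particular, the proof of Lemma 6 begins from (5) with $\beta=0$. Averaging reduces centered noise but does not remove a bias. We keep $\beta$ as a parameter, so that one proof covers both the centered model and the actual algorithm.

## 4 Method

### 4.1 Methodology

**(a) One norm for all errors.** We take the root mean square over rounds, clients and randomness. This is a Hilbert norm, and delaying a sequence by one round does not increase it.

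**(b) Momentum as a linear operator.** The momentum is a moving average of gradients and errors. Linearity lets us bound the contribution of each error separately, however the errors are correlated with one another.

**(c) One absorption step.** Client drift and the SAM perturbation both move the query point away from $x^r$, so we count them as a single error. That error may appear on both sides of its own estimate. We solve for the total error once, at the end.

### 4.2 Convergence Analysis

Take any absolute constant $c\in(0,1)$ and set

$$
\gamma=\frac{\alpha}{L},\qquad
\alpha=\min\bigg\{c,\ \frac{S}{16N^{2/3}},\ \sqrt{\frac{L\Delta SK}{\sigma_\rho^2R}}\bigg\},\qquad
\eta KL\le\frac1{64}\min\Big\{1,\frac1{\sqrt{\alpha S}}\Big\}.
\tag{6}
$$

The last entry in $\alpha$ is omitted if $\sigma_\rho=0$. Theorem 1 in Appendix A gives

$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(x^r)\|^2\;\lesssim\;\mathcal B+\beta^2.
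\tag{7}
$$

This has three consequences.

1. In the centered model $\beta=0$, the bound (1) holds for every $\rho$.
2. For FedWMSAM itself, (1) holds whenever $L^2\rho^2\lesssim\mathcal B$, for example when $\rho^2\le\Delta/(LR)$.
3. For arbitrary $\rho$, FedWMSAM satisfies the bound $\mathcal B+L^2\rho^2$. By Theorem 2, the second term cannot be removed.

Appendix A.3 compares (6) with the parameters printed in [1].

## 5 Conclusion

The rate of momentum with control variates follows from two elementary lemmas and three linear estimates in one norm. The same proof shows that the SAM perturbation enters as a bias. With a fixed radius, FedWMSAM is guaranteed to reach gradients of order $L\rho$, and in the worst case it does no better.

## A Convergence Proof and Analysis

### A.1 Proof of Convergence for FedWMSAM

#### A.1.1 Notations and Definitions

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

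**Assumption 2 (Gradient noise).** For all $x$ and $i$, the vector $\nabla F(x;\xi_i)$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$.

For the analysis, let all $N$ clients perform the local steps, one client after another. Then draw $\mathcal S_r$ independently of everything so far and discard the results of the other clients. This does not change the law of the server iterates. The history $\mathcal F_i^{r,k}$ refers to this order.

For a random sequence $y=(y^r)_{0\le r<R}$, define

$$
\|y\|_*^2=\frac1R\sum_{r=0}^{R-1}\mathbb E\|y^r\|^2 .
$$

If $y$ has a client index, we also average over $i$. All sequences below have finite norm, by (5) and the linear growth of the gradients.

Write $\phi^r=\nabla f(x^r)$ and $(g^+)^r=g^{r+1}$, and introduce the errors

$$
\begin{aligned}
b_i^{r,k}&=\mathbb E[h_i^{r,k}\mid\mathcal F_i^{r,k}]-\nabla f_i(x^r), &
n_i^{r,k}&=h_i^{r,k}-\mathbb E[h_i^{r,k}\mid\mathcal F_i^{r,k}],\\
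u_i^r&=\nabla f_i(x^r)-c_i^r, &
w_i^r&=u_i^r-\tfrac1N\textstyle\sum_ju_j^r .
\end{aligned}
$$

Since $\frac1N\sum_ju_j^r=\phi^r-c^r$, we have

$$
h_i^{r,k}-c_i^r+c^r=\phi^r+b_i^{r,k}+n_i^{r,k}+w_i^r.
\tag{8}
$$

Let $b^k$ and $n^k$ denote the sequences with local index $k$ fixed. Put $p=S/N$, $s=\sigma_\rho/\sqrt K$, and

$$
X=\|\phi\|_*,\qquad G=\|g^+\|_*,\qquad T=\max_{k<K}\|b^k\|_*,\qquad V=\|u\|_* .
$$

The total error is

$$
Z=\Lambda+T+Q,\qquad\text{where}\quad \Lambda=\sqrt{\frac{2\Delta}{\gamma R}},\quad Q=\sqrt{\frac\alpha S}\,(V+s).
$$

Centering gives $\|w\|_*\le V$, and $g^0=0$ gives $\|g\|_*\le G$. The $n_i^{r,k}$ are martingale differences, hence pairwise orthogonal. Therefore, for $k\le K$,

$$
\Big\|\frac1K\sum_{j<k}(b^j+n^j)\Big\|_*\le T+s.
\tag{9}
$$

Throughout Appendix A.1 we assume Assumptions 1 and 2, condition (5), and

$$
\gamma L\le\min\Big\{\alpha,\ \frac{S^{3/2}}{64N\sqrt\alpha}\Big\},\qquad
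\eta KL\le\frac1{64}\min\Big\{1,\frac1{\sqrt{\alpha S}}\Big\}.
\tag{10}
$$

#### A.1.2 Preliminary Lemmas

**Lemma 1 (Moving average).** Let $(Ay)^r=\alpha\sum_{j=0}^r(1-\alpha)^jy^{r-j}$. Then $\|Ay\|_*\le\|y\|_*$. If $\mathbb E\langle y^r,y^{r'}\rangle=0$ for all $r\ne r'$, then $\|Ay\|_*\le\sqrt\alpha\,\|y\|_*$.

*Proof.* Let $\tau$ delay a sequence by one round, inserting zero at the start. Then $A=\alpha\sum_{j\ge0}(1-\alpha)^j\tau^j$ and $\|\tau^jy\|_*\le\|y\|_*$, which gives the first claim. In the second case the sequences $\tau^jy$ are pairwise orthogonal, and $\alpha^2\sum_j(1-\alpha)^{2j}\le\alpha$. ∎

**Lemma 2 (Sampling).** Let $w_1,\dots,w_N$ be fixed vectors with sum zero, and let $\mathcal S$ be a uniform subset of size $S$. Then $\frac1S\sum_{i\in\mathcal S}w_i$ has mean zero and second moment at most $\frac1{SN}\sum_i\|w_i\|^2$.

*Proof.* Each index is selected with probability $p$, so the mean is zero. On expanding the square, the diagonal terms give the stated bound. The other terms share one nonnegative weight, and $\sum_{i\ne j}\langle w_i,w_j\rangle=-\sum_i\|w_i\|^2\le0$. ∎

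#### A.1.3 Proof of FedWMSAM

**Lemma 3 (Server).** $X\le4Z$ and $G\le5Z$.

*Proof.* By (2), (3) and (8), we have $g^{r+1}=(1-\alpha)g^r+\alpha(\phi^r+e^r)$. Here $e=e_b+e_n+e_w$, and the three parts are the averages of $b$, $n$ and $w$ over $i\in\mathcal S_r$ and $k<K$. Thus

$$
g^+=A\phi+Ae .
$$

Recall that $\mathcal S_r$ is independent of the local runs. Jensen's inequality gives $\|e_b\|_*\le T$, orthogonality gives $\|e_n\|_*\le s/\sqrt S$, and Lemma 2 gives $\|e_w\|_*\le V/\sqrt S$. Both $e_n^r$ and $e_w^r$ have mean zero given the history before round $r$. Applying Lemma 1 to each part yields

$$
\|Ae\|_*\le T+Q,\qquad\text{and hence}\qquad G\le X+Z.
\tag{11}
$$

Next consider the lag $\ell=\phi-A\phi$. Put $q^0=0$ and $q^r=\phi^r-\phi^{r-1}$ for $r\ge1$, so that $\|q\|_*\le\gamma LG\le\alpha G$. We have $\ell^0=(1-\alpha)\phi^0$ and $\ell^r=(1-\alpha)(\ell^{r-1}+q^r)$. Therefore

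$$
\ell^r=(1-\alpha)^{r+1}\phi^0+\frac{1-\alpha}{\alpha}(Aq)^r .
$$

Smoothness gives $\|\phi^0\|^2\le2L\Delta$, so the first term has squared norm at most $2L\Delta/(\alpha R)\le\Lambda^2$. The second term has norm at most $(1-\alpha)G$. With (11), this gives

$$
\|\phi-g^+\|_*\le(1-\alpha)G+Z.
\tag{12}
$$

Finally, smoothness and $2\langle y,y'\rangle=\|y\|^2+\|y'\|^2-\|y-y'\|^2$ give

$$
f(x^{r+1})\le f(x^r)-\frac\gamma2\Big(\|\phi^r\|^2+(1-\gamma L)\|g^{r+1}\|^2-\|\phi^r-g^{r+1}\|^2\Big).
$$

Sum over $r$, take expectations and use (12):

$$
X^2+(1-\gamma L)G^2\le\Lambda^2+\big((1-\alpha)G+Z\big)^2 .
$$

Since $(1-\alpha)^2\le1-\gamma L$, the terms in $G^2$ can be dropped. By (11),

$$
X^2\le\Lambda^2+2GZ+Z^2\le2XZ+4Z^2 .
$$

Hence $X\le(1+\sqrt5)Z\le4Z$, and then $G\le5Z$ by (11). ∎

**Lemma 4 (Local steps).** $T\le\beta+\frac6{64}Z$.

*Proof.* By (5) and smoothness, $\|b_i^{r,k}\|\le\beta+L\|x_i^{r,k}-x^r\|$. By (2) and (8),

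$$
x^r-x_i^{r,k}=\eta\sum_{j<k}\big[(1-\alpha)g^r+\alpha\phi^r+\alpha(b_i^{r,j}+n_i^{r,j}+w_i^r)\big].
$$

Take norms, and use (9), Lemma 3 and $\alpha(V+s)=\sqrt{\alpha S}\,Q$:

$$
T\le\beta+\eta KL\big(5Z+\alpha T+\sqrt{\alpha S}\,Q\big)\le\beta+6\,\eta KL\max\{1,\sqrt{\alpha S}\}\,Z .
$$

The claim follows from (10). ∎

**Lemma 5 (Control variates).** $Q\le5s\sqrt{\alpha/S}+2T+\frac{10}{64}Z$.

*Proof.* Let $\tilde u_i^r=\nabla f_i(x^r)-c_i^{r+1}$. This equals $u_i^r$ if $i\notin\mathcal S_r$, and $-\frac1K\sum_k(b_i^{r,k}+n_i^{r,k})$ otherwise. Independence of $\mathcal S_r$ and (9) give

$$
\|\tilde u\|_*^2\le(1-p)V^2+p(T+s)^2 .
$$

Moreover, $\|u_i^{r+1}-\tilde u_i^r\|\le\gamma L\|g^{r+1}\|$ and $\mathbb E\|u_i^0\|^2\le\sigma^2/B\le pRs^2$. Separating round $0$ from the later rounds, we get

$$
V^2\le ps^2+\big(\|\tilde u\|_*+\gamma LG\big)^2
\le ps^2+\frac{(1-p)V^2+p(T+s)^2}{1-p/2}+\frac{(\gamma LG)^2}{p/2},
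$$

where the last step is Cauchy–Schwarz. Since $1-p\le(1-p/2)^2$ and $1-p/2\ge1/2$, rearranging gives

$$
V^2\le2s^2+4(T+s)^2+4(\gamma LG/p)^2 .
$$

Thus $V+s\le5s+2T+2\gamma LG/p$. Multiply by $\sqrt{\alpha/S}\le1$. By (10), $\sqrt{\alpha/S}\,\gamma L/p\le1/64$, and by Lemma 3, $G\le5Z$. ∎

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and that the vectors $h_i^{r,k}$ satisfy (5). For FedWMSAM, (5) holds with $\beta=L\rho$. Then, for every $\alpha\in(0,1)$ and all positive step sizes satisfying (10),

$$
\bigg(\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(x^r)\|^2\bigg)^{1/2}
\le8\sqrt{\frac{2\Delta}{\gamma R}}+40\,\sigma_\rho\sqrt{\frac{\alpha}{SK}}+24\beta.
\tag{13}
$$

In particular, with the parameters (6),

$$
\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(x^r)\|^2\lesssim\sqrt{\frac{L\Delta\sigma_\rho^2}{SKR}}+\frac{L\Delta}{R}\Big(1+\frac{N^{2/3}}S\Big)+\beta^2 .
$$

*Proof.* By Lemma 5 and then Lemma 4,

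$$
Z=\Lambda+T+Q\le\Lambda+5s\sqrt{\alpha/S}+3\beta+\tfrac{28}{64}Z .
$$

Since $Z$ is finite, $Z\le2(\Lambda+5s\sqrt{\alpha/S}+3\beta)$. Now $X\le4Z$ gives (13).

The parameters (6) satisfy (10), because $\alpha\le S/(16N^{2/3})$ is equivalent to $\alpha\le S^{3/2}/(64N\sqrt\alpha)$. Squaring (13) gives

$$
X^2\lesssim\frac{L\Delta}{\alpha R}+\frac{\alpha\sigma_\rho^2}{SK}+\beta^2 .
$$

In the first term, bound $1/\alpha$ by the sum of the reciprocals of the three entries in (6). In the second, bound $\alpha$ by the third entry. ∎

### A.2 Necessity of the Bias Term

**Theorem 2.** Let $L,\rho>0$, $K\ge2$ and $S=N$. There is a one-dimensional problem satisfying Assumptions 1 and 2, with $\sigma=0$ and $0<\Delta\le L\rho^2$, that has the following property. For all $\alpha\in(0,1)$, $\gamma>0$, $0<\eta\le2/L$ and $R\ge1$, the iteration (2)–(4) satisfies

$$
\frac1R\sum_{r=0}^{R-1}|f'(x^r)|^2=\frac{L^2\rho^2}{16}.
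$$

*Proof.* Put $a=L\rho/4$. Let $f'$ be the continuous function with

$$
f'(0)=a,\qquad f'=-\frac a{K-1}\ \text{ on }[\rho/2,\rho],\qquad f'=0\ \text{ outside }(-\rho/4,\,5\rho/4),
$$

that is linear on the three remaining intervals. Its slopes are at most $L$ in absolute value. Give every client this objective, with exact gradients, and let $x^0=0$. Then $f$ attains its minimum, and $0<\Delta\le\int|f'|\le\frac32a\rho\le L\rho^2$.

Suppose that $x^r=0$, $g^r=0$ and all the $c_i^r$ are equal, as is the case for $r=0$. Then $m_i^r=0$, and (2) becomes $x_i^{r,k+1}=x_i^{r,k}-\eta\alpha h_i^{r,k}$. The first step is unperturbed and reaches $-\eta\alpha a\in[-\rho/2,0)$.

At any local iterate in $[-\rho/2,0)$, formula (4) gives $\delta_i^{r,k}=\rho$. The query point then lies in $[\rho/2,\rho)$, so the client moves right by $\eta\alpha a/(K-1)$. Consequently,

$$
x_i^{r,k}=-\eta\alpha a\,\frac{K-k}{K-1}\qquad(1\le k\le K).
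$$

Every client ends the round at $0$. Hence $g^{r+1}=0$, $x^{r+1}=0$, and all the $c_i^{r+1}$ are equal. By induction, $f'(x^r)=a$ for every $r$. ∎

This problem does not depend on $R$, and $\mathcal B\to0$ as $R\to\infty$. So (1) fails for every fixed $\rho>0$, however small the local step size is. On this problem, (1) holds only if $L^2\rho^2\lesssim\mathcal B$, which is the sufficient condition of Section 4.2.

The momentum stays zero in the example, so its sign and scaling in (4) do not matter. The same computation applies to the pseudocode of [1], started with zero momentum and zero correctors, for any weights $\alpha_r\in(0,1)$.

### A.3 Comparison of Proofs and Parameters

| Step | Proof in [1], following [2] | This proof |
|---|---|---|
| Momentum error | Mean-square recursion with cross terms and a separate first round | $g^+=A\phi+Ae$ and the triangle inequality |
| Client drift | Accumulation of bias and variance over $K$ steps, plus an auxiliary estimate | One triangle inequality |
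| Control variates | Recursion into which the drift bound is substituted | The same recursion, summed directly |
| Final step | Three coupled side conditions | One linear inequality for $Z$ |
| Order allowed for $\eta KL$ | $\min\{S^{-1/2},\ \alpha^{-1}K^{-1/4},\ \sqrt S/N\}$ | $\min\{1,\ (\alpha S)^{-1/2}\}$ |

Our range for $\eta$ contains that of [1], up to the unspecified constant there. The initialization, the batch size $B$ and the relation $\gamma=\alpha/L$ are unchanged. The weight printed in [1] is

$$
\min\Big\{c,\ \frac S{N^{2/3}},\ \frac{\sqrt{L\Delta SK}}{\sigma_\rho^2R},\ \frac{\sqrt{L\Delta S^2}}{G_0N}\Big\},\qquad G_0=\frac1N\sum_i\|\nabla f_i(x^0)\|^2 .
$$

Our choice (6) differs from it in three ways.

- **Second entry.** We insert the factor $1/16$. The proof in [1] also needs small constants, since it imposes $\gamma L\le\alpha/6$ and $\gamma L\lesssim S^{3/2}/(N\sqrt\alpha)$. By (10), one may instead omit the factor and take $\gamma=\alpha/(64L)$.
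- **Third entry.** The radical must cover the denominator. As printed, $\alpha R$ stays bounded, so the term $L\Delta/(\alpha R)$ in the final display of the original proof does not decay.
- **Fourth entry.** We omit it. Adding to the $f_i$ linear terms with sum zero leaves $f$, $L$ and $\Delta$ unchanged but makes $G_0$ arbitrarily large. This entry would then force $\gamma$ toward zero without changing $\mathcal B$.

The bound (13) remains valid for every smaller $\alpha$ with $\gamma=\alpha/L$, including weights capped by the printed third and fourth entries.

### A.4 Limitation Analysis

Like the theorem in [1], Theorem 1 concerns a constant weight $\alpha$ and the control-variate update used in that paper's appendix. It does not cover the cosine rule for $\alpha_r$ used in the experiments of [1]. Theorem 2 is a worst-case statement about stationarity and makes no claim about generalization or empirical performance.
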